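\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\V}{\mathbf V}
\newcommand{\M}{\mathbf M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}

\title{A Short Regret Analysis for Independent Cascade Models\\ with Node-level Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Truong proved that their algorithm TPNodeIM has $\tilde\cO(\sqrt T)$ regret for
online influence maximization in Independent Cascade models with node-level feedback. We
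give a short, self-contained proof of their bound for the same algorithm and the same
tuning. All of the concentration comes from Markov's inequality applied to an average over
a ball. Matrix concentration, self-normalized tail bounds and the inversion of the gradient
map are not needed, and the sensitivity of the influence function follows from one
telescoping sum.
\end{abstract}

\section{Introduction}

This paper is about learning an Independent Cascade (IC) model (Kempe et al.\ 2003) from the
activation times of its nodes. A cascade starts from a set of active seeds. A node that has
just become active gets one chance to activate each inactive out-neighbor, and succeeds with
a probability attached to the edge. In Online Influence Maximization (OIM), an agent who does
not know these probabilities chooses seeds in each of $T$ rounds, aiming to activate many
nodes. Under \emph{node-level feedback} the agent sees who became active and when. If several
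parents try the same node at once, it does not see which of them succeeded.

Yang and Truong (2021) treated this problem with a confidence ellipsoid around the maximum
likelihood estimator. Their main result, Theorem 4.1 of that paper, bounds the regret of the
resulting algorithm by $\tilde\cO(\sqrt T)$. A proof has to overcome three obstacles. The
log-likelihood is not of the canonical generalized linear form. Its curvature comes only from
successful attempts. Finally, errors in the reward must be charged to the groups of edges
that are actually observed.

\medskip\noindent\textbf{Contributions and Paper Organization.}
We reprove the theorem, with a more elementary argument for each obstacle.
\begin{itemize}
\item The original proof locates the estimator with two vector tail bounds and a topological
argument about the gradient map. We average the likelihood ratio over a small ball around
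the true parameter and use concavity.
\item The original proof compares successful attempts with all attempts through the matrix
Bernstein inequality. We repeat the same averaging with a quadratic form.
\item The original proof controls the reward one target node at a time, by a recursion over
time steps with an induction on total variation distances inside it. We switch the parameter
one attempt at a time, for all targets together.
\end{itemize}
The final assembly, by optimism and a determinant bound, is the standard one that Yang and
Truong also use. Every lemma is proved here.

Section~\ref{sec:review} reviews earlier work and the origin of our tools.
Section~\ref{sec:confidence} constructs the confidence ellipsoid,
Section~\ref{sec:learning} proves the regret bound, and Section~\ref{sec:conclusion}
concludes. The lemmas are proved in Appendix~\ref{app}.

\section{Literature Review}\label{sec:review}

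For edge-level feedback, Wen et al.\ (2017) and Wang and Chen (2017) obtained regret bounds by
charging the error in the reward to observed edges. For node-level feedback, Li et al.\ (2020)
treated the Linear Threshold model with an oracle that optimizes over seeds and parameters
jointly. Yang and Truong (2021) use such an oracle for the IC model, along with the
parametrization of Netrapalli and Sanghavi (2012) and the tail bounds of Li et al.\ (2017).
Their paper appeared in a journal in 2025; our numbering and comparisons refer to the arXiv
version. Zhang et al.\ (2021) obtain $\tilde\cO(\sqrt T)$ regret for a different algorithm,
which has one parameter per edge and maximizes a pseudo-likelihood. Their analysis follows
the finite-sample normality theorem of Li et al.\ (2017) and includes a version of our
Lemma~\ref{lem:smooth}.

The devices we use are known. Lemma~\ref{lem:average} is the volume argument of Blum and Kalai
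(1999). Lee et al.\ (2024, Theorems 3.1 and 3.2) proved the same inequality for
log-likelihood ratios, and derived ellipsoids from it for norm-constrained estimators in
self-concordant generalized linear models. Their work is the closest to
Section~\ref{sec:confidence}. Oliveira (2016) and Mourtada (2022) used averaging over
directions to bound the sample covariance of independent vectors from below. The telescoping
in Lemma~\ref{lem:smooth} is the performance-difference argument of reinforcement learning
(Kakade and Langford 2002), combined with the live-edge description of Kempe et al.\ (2003).
Lemma~\ref{lem:potential} is the usual elliptical potential bound (Abbasi-Yadkori et al.\
2011, Wen et al.\ 2017). Our contribution is to show that these elementary steps suffice for
the unmodified algorithm of Yang and Truong.

\section{Confidence Ellipsoid by Averaging}\label{sec:confidence}

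\subsection{Maximum Likelihood Estimation}

Let $(\mathcal V,\cE)$ be a simple directed graph and let $m(z)=1-\exp(-z)$. Each edge $e$
has a known feature $x_e\in\RR^d$ and activation probability $m(x_e^\top\theta^*)$, where
$\theta^*$ is unknown. Let $p_{\min}>0$ be the least of these probabilities, and put
\[
R=1/p_{\min},\qquad \rho=p_{\min}/2 .
\]

A \emph{hyper-edge} is a nonempty set $b$ of edges that end at a common node, its
\emph{follower}. Its feature is $x_b=\sum_{e\in b}x_e$. At each step of a cascade, every
inactive node with newly activated parents is \emph{tested} by the hyper-edge coming from
those parents. The test activates the node with probability $m(x_b^\top\theta^*)$.
Node-level feedback reveals the tests and their outcomes. The tests of one step are
independent, so we perform them one at a time in a fixed order. No edge is tried twice, so a
cascade has at most $|\cE|$ tests. (An undirected edge can be treated as two opposite edges.
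At most one of them is tried, so the same count holds.)

Consider a sequence of tests with features $x_1,\dots,x_n$ and outcomes
$Y_1,\dots,Y_n\in\{0,1\}$. They may be chosen adaptively, and $n$ may be random but is
bounded. Let $\cF_{i-1}$ be the information available just before the $i$th outcome is
revealed. It determines whether $i\le n$ and, if so, it determines $x_i$, and
\[
\PP(Y_i=1\mid\cF_{i-1})=p_i:=m(x_i^\top\theta^*)\ge 2\rho .
\]
The log-likelihood is
\[
l_n(\theta)=\sum_{i:\,Y_i=1}\log m(x_i^\top\theta)-\sum_{i:\,Y_i=0}x_i^\top\theta ,
\]
with $\log m(z)=-\infty$ for $z\le0$. It is concave, and $\hat\theta_n$ denotes its maximizer
over $\RR^d$. We write $\|u\|_Q^2=u^\top Qu$ and
\[
\V_n=\sum_{i=1}^nY_ix_ix_i^\top,\qquad \M_n=\sum_{i=1}^nx_ix_i^\top .
\]

\subsection{Assumptions and Preliminaries}

\begin{assumption}\label{ass:norm}
Every hyper-edge satisfies $\|x_b\|\le1$.
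\end{assumption}

\noindent\textbf{Curvature.}
As in Yang and Truong (2021), let $\kappa>0$ be the infimum of $\exp(-z)/m(z)^2$ over
$z=x^\top\theta$ with $\|x\|\le1$ and $\|\theta-\theta^*\|\le1$. Since
$(\log m)''(z)=-\exp(-z)/m(z)^2$,
\begin{equation}\label{eq:curvature}
-\nabla^2l_n(\theta)\succeq\kappa\V_n
\quad\text{whenever $\|\theta-\theta^*\|\le1$ and $l_n(\theta)$ is finite.}
\end{equation}
Taking $z=\|\theta^*\|+1$ and using $m(z)^2\ge m(1)^2>\exp(-1)$ gives
$\kappa\le\exp(-\|\theta^*\|)\le1-p_{\min}$. In particular,
\begin{equation}\label{eq:kappa}
\kappa\le1\qquad\text{and}\qquad R^2\ge4\kappa .
\end{equation}

\noindent\textbf{Averaging over a ball.}
A Lipschitz function that is large at one point is large on a ball, and so its exponential
has a large average. This observation is our only concentration tool. Let $\BB$ be the closed
unit ball of $\RR^d$.

\begin{lemma}\label{lem:average}
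Let $H:\BB\to\RR$ be a random function with a possibly random Lipschitz constant $\Lambda$.
Suppose that $\EE\exp H(u)\le1$ for each $u\in\BB$, and let $\delta\in(0,1)$. With
probability at least $1-\delta$,
\[
\max_{\BB}H\le2\varepsilon\Lambda+d\log(1/\varepsilon)+\log(1/\delta)
\qquad\text{for all }\varepsilon\in(0,1].
\]
\end{lemma}

The proof is in Appendix~\ref{app:average}. We apply the lemma to sums $H=\sum_{i\le n}g_i$,
where $g_i(u)$ is a function of $(x_i,Y_i,u)$ such that
\begin{equation}\label{eq:increments}
g_i\text{ is $1$-Lipschitz on }\BB
\qquad\text{and}\qquad
\EE[\exp g_i(u)\mid\cF_{i-1}]\le1 .
\end{equation}
Conditioning on one test after another gives $\EE\exp H(u)\le1$. With $\Lambda=n$ and
$\varepsilon=d/(d+2n)$, the lemma shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:L}
\max_{u\in\BB}\sum_{i=1}^ng_i(u)\le L(n,\delta):=d+d\log(1+2n/d)+\log(1/\delta).
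\end{equation}

\subsection{Confidence Ellipsoid}

\begin{theorem}\label{thm:confidence}
Suppose Assumption~\ref{ass:norm} holds, let $\delta\in(0,1)$, and write $L=L(n,\delta)$.
With probability at least $1-2\delta$ the following is true. If
$\kappa\rho^3\lambda_{\min}(\M_n)>2L$, then $\hat\theta_n$ exists and is unique, and
\[
\V_n\succeq\rho\M_n,\qquad \|\hat\theta_n-\theta^*\|_{\V_n}^2\le 2L/\kappa .
\]
\end{theorem}

\begin{proof}
We use \eqref{eq:L} twice and work on the intersection of the two events.

\smallskip\noindent\textbf{Comparing $\V_n$ and $\M_n$.}
Let $g_i(u)=(\frac32\rho-Y_i)s$, where $s=\frac12(x_i^\top u)^2\in[0,\frac12]$. The gradient
of $g_i$ has norm at most $1$ on $\BB$. Since $1-\exp(-s)\ge\frac34s$ and $p_i\ge2\rho$,
\[
\EE[\exp(-sY_i)\mid\cF_{i-1}]=1-p_i\big(1-\exp(-s)\big)\le\exp(-\tfrac32\rho s).
\]
So \eqref{eq:increments} holds, and \eqref{eq:L} reads
$\|u\|_{\V_n}^2\ge\frac32\rho\|u\|_{\M_n}^2-2L$ for all $u\in\BB$. For a unit vector $u$, the
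eigenvalue condition gives $2L\le\frac12\rho\|u\|_{\M_n}^2$. Hence $\V_n\succeq\rho\M_n$.

\smallskip\noindent\textbf{Locating $\hat\theta_n$.}
Now let $g_i(u)$ be the $i$th term of $l_n(\theta^*+\rho u)-l_n(\theta^*)$. Since
$x_i^\top\theta^*\ge p_i\ge2\rho$, the number $z=x_i^\top(\theta^*+\rho u)$ is at least $\rho$
for $u\in\BB$. For such $z$, the derivatives of $\log m(z)$ and $-z$ are $1/(\exp(z)-1)$ and
$-1$, both at most $1/\rho$ in absolute value. Thus $g_i$ is $1$-Lipschitz. Also
\[
\EE[\exp g_i(u)\mid\cF_{i-1}]=p_i\,\frac{m(z)}{p_i}+(1-p_i)\,\frac{1-m(z)}{1-p_i}=1 .
\]
Let $\bar\theta$ maximize $l_n$ over $\theta^*+\rho\BB$. Then
$\nabla l_n(\bar\theta)^\top(\theta^*-\bar\theta)\le0$, so Taylor's formula at $\bar\theta$,
together with \eqref{eq:curvature} and \eqref{eq:L}, gives
\[
\tfrac\kappa2\|\bar\theta-\theta^*\|_{\V_n}^2\le l_n(\bar\theta)-l_n(\theta^*)\le L .
\]
It follows that
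$\|\bar\theta-\theta^*\|^2\le2L/(\kappa\rho\lambda_{\min}(\M_n))<\rho^2$. So $\bar\theta$ is
interior to the ball and is a local maximum of $l_n$, with negative definite Hessian. By
concavity it is the unique global maximum $\hat\theta_n$.
\end{proof}

\noindent\textbf{Comparison with the original ellipsoid.}
Theorem 3.1 of Yang and Truong (2021) has a larger radius, but its eigenvalue condition has no
factor $\log n$. That condition comes from Lemma 7 of Li et al.\ (2017), a bound for
independent samples. In that setting Lemma~\ref{lem:average} recovers their statement too.

\begin{proposition}\label{prop:fixed}
Suppose Assumption~\ref{ass:norm} holds, $n$ and $x_1,\dots,x_n$ are fixed in advance, and
$\M_n\succ0$. Let $\delta_1,\delta_2\in(0,1)$. With probability at least
$1-\delta_1-\delta_2$, every $r>0$ with $\V_n\succeq r\M_n$ and
$\kappa^2r^2\lambda_{\min}(\M_n)\ge16R^2(d+\log(1/\delta_1))$ satisfies
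\[
\|\hat\theta_n-\theta^*\|_{\V_n}^2\le
\frac{4R^2}{\kappa^2r}\Big(\frac d2\log(1+2n/d)+\log(1/\delta_2)\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:fixed}. We do not claim this version for adaptive data,
where even least squares needs a logarithmic eigenvalue condition for consistency (Lai and
Wei 1982). The regret analysis does not use it.

\section{Online Learning with Node-level Feedback}\label{sec:learning}

\subsection{Assumptions and Preliminaries}

Call $\theta$ \emph{admissible} if $x_e^\top\theta\ge0$ for every edge, so that it defines an
IC model. For such $\theta$, let $f(S,\theta)$ be the expected number of active nodes at the
end of a cascade with seed set $S$. Given a budget $K\le|\mathcal V|$ and an ellipsoid $\cC$
that contains an admissible point, put
\[
f^*=\max_{|S|\le K}f(S,\theta^*),\qquad
f_{\cC}(S)=\max\{f(S,\theta):\theta\in\cC\text{ admissible}\}.
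\]
We keep the exploration and oracle assumptions of Yang and Truong (2021).

\begin{assumption}\label{ass:explore}
There are edges $e_1,\dots,e_d$ with
$\lambda^o:=\lambda_{\min}\big(\sum_{j=1}^dx_{e_j}x_{e_j}^\top\big)>0$.
\end{assumption}

\begin{assumption}\label{ass:oracle}
For some $\alpha,\beta\in(0,1]$ there is an oracle that, given $\cC$, returns a set $S$ of at
most $K$ seeds such that $f_{\cC}(S)\ge\alpha\max_{|S'|\le K}f_{\cC}(S')$ with probability at
least $\beta$.
\end{assumption}

As in their analysis, we take the returned set to have exactly $K$ elements. Adding seeds
preserves the guarantee.

\subsection{Online Learning Algorithm}

Let $n_t\le t|\cE|$ be the number of tests recorded in the first $t$ rounds. From now on
$\V_t$, $\M_t$ and $\hat\theta_t$ refer to these tests. Define
\[
\cC_t=\{\theta:\|\theta-\hat\theta_t\|_{\V_t}\le c_t\},\qquad
c_t^2=\frac{4R^2}{\kappa^2\rho_t}\Big(\frac d2\log(1+2n_t/d)+2\log t\Big).
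\]
The pseudocode of Yang and Truong takes $\rho_t=\max\{r:\V_t\succeq r\M_t\}$, while their
analysis takes $\rho_t=\rho$. Our proof covers both choices.

\medskip\noindent\textbf{Algorithm TPNodeIM} (Yang and Truong 2021), with parameter $\tau$.
\begin{enumerate}
\item \emph{Exploration, rounds $1,\dots,d\tau$.} For each $j$, use the start node of $e_j$
as the only seed in $\tau$ rounds, and record the test of $\{e_j\}$. The other tests of these
rounds may be kept or discarded.
\item \emph{Exploitation, rounds $t=d\tau+1,\dots,T$.} Play the set $S_t$ that the oracle
returns for $\cC_{t-1}$, and record all tests.
\end{enumerate}
If $\cC_{t-1}$ is undefined or is not a valid input, any $K$ seeds may be played. Exploration
ensures that
\begin{equation}\label{eq:explored}
\M_t\succeq\tau\lambda^oI\qquad\text{for all }t\ge d\tau .
\end{equation}

\subsection{Terminology}

Fix a seed set $S$. A hyper-edge $b$ is \emph{relevant} to a node $v\notin S$ if each edge of
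$b$ lies on a directed path from $S$ to $v$. As in Wen et al.\ (2017), paths are simple and
contain only one seed; allowing more paths would only increase the bound below. Let $N_{S,b}$
be the number of nodes to which $b$ is relevant, and let $P_{S,b}$ be the probability under
$\theta^*$ that $b$ is tested in a cascade from $S$. Put
\[
G^*=\max_{|S|\le K}\sum_bP_{S,b}N_{S,b}^2 .
\]

\subsection{Regret Analysis}

The scaled regret of round $t$ is
$R_t^{\alpha\beta}=f^*-\frac1{\alpha\beta}\EE f(S_t,\theta^*)$. The following is Theorem 4.1
of Yang and Truong (2021), with its last term made explicit.

\begin{theorem}\label{thm:regret}
Suppose Assumptions~\ref{ass:norm}, \ref{ass:explore} and~\ref{ass:oracle} hold. Let
\[
\tau=\max\Big\{\sqrt T\log T,\ \frac{16R^2(d+2\log T)}{\kappa^2\rho^2\lambda^o}\Big\},\qquad
c^2=\frac{4R^2}{\kappa^2\rho}\Big(\frac d2\log\Big(1+\frac{2T|\cE|}d\Big)+2\log T\Big),
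\]
with $\tau$ rounded up to an integer, and run TPNodeIM for $T\ge d\tau$ rounds. Then
\[
\sum_{t=1}^TR_t^{\alpha\beta}\le d\tau f^*
+\frac{2c}{\sqrt\rho\,\alpha\beta}\sqrt{(T-d\tau)G^*}
\sqrt{2d|\cE|\log\Big(1+\frac{(T-d\tau)|\cE|}d\Big)}+C(f^*-K).
\]
Here $C=\pi^2/3$ if $T\ge T_0$ and $C=T_0$ otherwise, where
$T_0=\big(10d\log(3|\cE|)/(\kappa\rho^3\lambda^o)\big)^2$ does not depend on $T$.
\end{theorem}

Yang and Truong write the last term as $\cO((f^*-K)\pi^2/3)$. The constant hidden there also
depends on the instance. It comes from the estimate $d\exp(-s\log^2n)=\cO(n^{-2})$ in their
Appendix A.2, in which $s$ depends on $p_{\min}$ and the features, and it is exponential in
$1/s$.

We need two lemmas, proved in Appendices~\ref{app:smooth} and~\ref{app:potential}.

\begin{lemma}\label{lem:smooth}
For every seed set $S$ and admissible $\theta$,
\[
|f(S,\theta)-f(S,\theta^*)|\le\sum_bP_{S,b}N_{S,b}\,|x_b^\top(\theta-\theta^*)| .
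\]
\end{lemma}

\begin{lemma}\label{lem:potential}
For $t>d\tau$, let $w_t$ be the sum of $\|x_b\|_{\M_{t-1}^{-1}}^2$ over the hyper-edges $b$
tested in round $t$. If $\tau\lambda^o\ge1$, then
\[
\sum_{t=d\tau+1}^Tw_t\le2d|\cE|\log\Big(1+\frac{(T-d\tau)|\cE|}d\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
An exploration round costs at most $f^*$, and an exploitation round at most $f^*-K$. This
settles the case $T<T_0$. Let $T\ge T_0$. Then $T>3$, because $\kappa,\rho,\lambda^o\le1$.
From $\log(1+2T|\cE|/d)\le\log T+\log(3|\cE|)$ and $\tau\ge\sqrt{T_0}\log T$ we get
\begin{equation}\label{eq:tau}
2L(T|\cE|,T^{-2})<10d\log(3|\cE|)\log T\le\kappa\rho^3\tau\lambda^o .
\end{equation}
In particular $\tau\lambda^o\ge1$.

\smallskip\noindent\textbf{The favorable event.}
Let $\cH_t$ be the history of the first $t$ rounds. For $d\tau\le t\le T$, let
$\xi_t\in\cH_t$ be the event that the conclusions of Theorem~\ref{thm:confidence} hold with
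$n=n_t$ and $\delta=t^{-2}$. Its eigenvalue condition always holds, by \eqref{eq:explored}
and \eqref{eq:tau}, so $\xi_t$ fails with probability at most $2/t^2$.

On $\xi_t$ we have $\rho\M_t\preceq\V_t\preceq\M_t$. Hence $\rho\le\rho_t\le1$ for either
choice of $\rho_t$, and $c_t\le c$. Since $n_t\ge d$, we have $\log(1+2n_t/d)>1$. Together
with \eqref{eq:kappa} this gives
\[
\frac2\kappa L(n_t,t^{-2})\le\frac8\kappa\Big(\frac d2\log(1+2n_t/d)+2\log t\Big)\le c_t^2 .
\]
Therefore, on $\xi_t$,
\begin{equation}\label{eq:good}
\theta^*\in\cC_t\qquad\text{and}\qquad
\|\theta-\theta^*\|_{\M_t}\le2c/\sqrt\rho\quad\text{for all }\theta\in\cC_t .
\end{equation}

\smallskip\noindent\textbf{The exploitation rounds.}
Let $t>d\tau$ and suppose $\xi_{t-1}$ holds. Since $\theta^*\in\cC_{t-1}$, the oracle gives
$\EE[f_{\cC_{t-1}}(S_t)\mid\cH_{t-1}]\ge\alpha\beta f^*$. By Lemma~\ref{lem:smooth},
\eqref{eq:good} and the Cauchy--Schwarz inequality,
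\[
f_{\cC_{t-1}}(S_t)-f(S_t,\theta^*)
\le\frac{2c}{\sqrt\rho}\sum_bP_{S_t,b}N_{S_t,b}\|x_b\|_{\M_{t-1}^{-1}}
\le\frac{2c}{\sqrt\rho}\sqrt{G^*\,\EE[w_t\mid\cH_{t-1},S_t]} .
\]
Take expectations, use Jensen's inequality, and charge $f^*-K$ when $\xi_{t-1}$ fails:
\[
R_t^{\alpha\beta}\le\frac{2c}{\sqrt\rho\,\alpha\beta}\sqrt{G^*\,\EE w_t}
+\frac{2(f^*-K)}{(t-1)^2}.
\]
Now sum over $t>d\tau$. We have $\sum_t\sqrt{\EE w_t}\le\sqrt{(T-d\tau)\,\EE\sum_tw_t}$ and
$\sum_t2/(t-1)^2\le\pi^2/3$, so Lemma~\ref{lem:potential} completes the proof.
\end{proof}

The argument uses the size of $\tau$ only through the inequality
$\kappa\rho^3\tau\lambda^o>2L(T|\cE|,T^{-2})$. The bound with $C=\pi^2/3$ therefore holds for
every $\tau$ and $T\ge d\tau$ that satisfy it. On a fixed instance, $\cO(\log T)$ exploration
rounds are enough, in place of order $\sqrt T\log T$.

\section{Conclusion}\label{sec:conclusion}

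The regret bound for TPNodeIM follows from an average over a ball, a telescoping sum and a
determinant inequality. The first of these yields both the confidence ellipsoid and the
comparison between $\V_n$ and $\M_n$. It asks only for a conditional expectation bound on each
test, so adaptive seed selection and dependence within a cascade need no separate treatment.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Abbasi-Yadkori Y, P\'al D, Szepesv\'ari C (2011) Improved algorithms for linear
stochastic bandits. \emph{Advances in Neural Information Processing Systems}, 2312--2320.
\item Blum A, Kalai A (1999) Universal portfolios with and without transaction costs.
\emph{Machine Learning} 35(3):193--205.
\item Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning.
\emph{International Conference on Machine Learning}, 267--274.
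\item Kempe D, Kleinberg J, Tardos \'E (2003) Maximizing the spread of influence through a
social network. \emph{ACM SIGKDD International Conference on Knowledge Discovery and Data
Mining}, 137--146.
\item Lai TL, Wei CZ (1982) Least squares estimates in stochastic regression models with
applications to identification and control of dynamic systems. \emph{Annals of Statistics}
10(1):154--166.
\item Lee J, Yun SY, Jun KS (2024) A unified confidence sequence for generalized linear
models, with applications to bandits. \emph{Advances in Neural Information Processing
Systems}. arXiv:2407.13977.
\item Li L, Lu Y, Zhou D (2017) Provably optimal algorithms for generalized linear contextual
bandits. \emph{International Conference on Machine Learning}, 2071--2080.
\item Li S, Kong F, Tang K, Li Q, Chen W (2020) Online influence maximization under linear
threshold model. \emph{Advances in Neural Information Processing Systems}. arXiv:2011.06378.
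\item Mourtada J (2022) Exact minimax risk for linear least squares, and the lower tail of
sample covariance matrices. \emph{Annals of Statistics} 50(4). arXiv:1912.10754.
\item Netrapalli P, Sanghavi S (2012) Learning the graph of epidemic cascades. \emph{ACM
SIGMETRICS Performance Evaluation Review} 40:211--222.
\item Oliveira RI (2016) The lower tail of random quadratic forms with applications to
ordinary least squares. \emph{Probability Theory and Related Fields} 166. arXiv:1312.2903.
\item Wang Q, Chen W (2017) Improving regret bounds for combinatorial semi-bandits with
probabilistically triggered arms and its applications. \emph{Advances in Neural Information
Processing Systems}. arXiv:1703.01610.
\item Wen Z, Kveton B, Valko M, Vaswani S (2017) Online influence maximization under
independent cascade model with semi-bandit feedback. \emph{Advances in Neural Information
Processing Systems}, 3022--3032.
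\item Yang S, Truong VA (2021) Online learning of independent cascade models with node-level
feedback. arXiv:2109.02519. Journal version: \emph{Mathematics of Operations Research}
(2025), doi:10.1287/moor.2021.0117.
\item Zhang Z, Chen W, Sun X, Zhang J (2021) Online influence maximization under the
independent cascade model with node-level feedback. arXiv:2109.06077, revised version.
\end{list}}

\appendix
\section{Proofs of Technical Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}

Let $Z$ be the average of $\exp H$ over $\BB$. Then $\EE Z\le1$ by Fubini's theorem, so
Markov's inequality gives $Z\le1/\delta$ with probability at least $1-\delta$. For
$u\in\BB$, the ball $(1-\varepsilon)u+\varepsilon\BB$ lies in $\BB$, has the fraction
$\varepsilon^d$ of its volume, and is within distance $2\varepsilon$ of $u$. Hence
$Z\ge\varepsilon^d\exp(H(u)-2\varepsilon\Lambda)$. Take logarithms. \qed

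\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $F_k$ be the expected final number of active nodes when the first $k$ tests use
$\theta^*$ and all later tests use $\theta$. Thus $F_0=f(S,\theta)$ and
$F_{|\cE|}=f(S,\theta^*)$.

The processes defining $F_{k-1}$ and $F_k$ differ only in the success probability of test
$k$. Condition on the first $k-1$ tests, which both run under $\theta^*$. If the cascade has
ended, there is no difference. Otherwise these tests determine the next hyper-edge $b$, its
follower $y$, and the set $A\not\ni y$ of seeds and nodes activated so far.

To generate the tests after the $k$th, declare each edge $e$ outside the first $k$ tests
\emph{live} with probability $m(x_e^\top\theta)$, independently, and let a test succeed when
it contains a live edge. A live edge leaving an active node is eventually tried, unless its
end is activated first. So the final active set is the set reachable along live edges from
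$A\cup\{y\}$ if test $k$ succeeds, and from $A$ if it fails.

A node $v$ in the first set but not the second is reached from $y$ by a path that avoids $A$.
For each $(a,y)\in b$, the node $a$ is reached from $S$ by a path inside $A$. Joining the two
paths by the edge $(a,y)$ shows that $b$ is relevant to $v$. So the outcome of test $k$
changes the final count by at most $N_{S,b}$. Since $m$ is $1$-Lipschitz on $[0,\infty)$, the
two success probabilities differ by at most $|x_b^\top(\theta-\theta^*)|$. Therefore
\[
|F_{k-1}-F_k|\le\sum_b\PP_{\theta^*}(\text{test $k$ uses $b$})\,
N_{S,b}\,|x_b^\top(\theta-\theta^*)| .
\]
Sum over $k$, noting that a hyper-edge is tested at most once in a cascade. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

By \eqref{eq:explored}, $\M_{t-1}\succeq I$, so $w_t\le|\cE|$. The matrix
$Q=\M_{t-1}^{-1/2}(\M_t-\M_{t-1})\M_{t-1}^{-1/2}$ is positive semidefinite with trace $w_t$,
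so $\det\M_t/\det\M_{t-1}=\det(I+Q)\ge1+w_t$. Hence
\[
w_t\le(1+w_t)\log(1+w_t)\le2|\cE|\log\frac{\det\M_t}{\det\M_{t-1}} .
\]
The logarithms sum to $\log\det(\M_{d\tau}^{-1}\M_T)$. This matrix has positive eigenvalues
and trace at most $d+(T-d\tau)|\cE|$. By the inequality of arithmetic and geometric means, its
determinant is at most $(1+(T-d\tau)|\cE|/d)^d$. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Put $\delta=\max\{\delta_1,\delta_2\}$, $\ell=d\log4+\log(1/\delta)$ and $s=\sqrt{8\ell}/R$.
In the score $g=\nabla l_n(\theta^*)=\sum_i(Y_i/p_i-1)x_i$, the coefficients are independent
and centered, and each ranges over an interval of length at most $R$. Hoeffding's lemma says
that a centered variable $X$ with range of length $a$ has $\EE\exp X\le\exp(a^2/8)$. Thus
$H(u)=s\,u^\top\M_n^{-1/2}g-\ell$ satisfies $\EE\exp H(u)\le1$ on $\BB$. Its Lipschitz
constant is $\Lambda=s\|g\|_{\M_n^{-1}}$ and its maximum is $\Lambda-\ell$.
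Lemma~\ref{lem:average} with $\varepsilon=1/4$ gives $\Lambda-\ell\le\Lambda/2+\ell$, that is,
$\|g\|_{\M_n^{-1}}^2\le2R^2\ell$, with probability at least $1-\delta$.

On this event, let $r$ be as in the statement, and let $\theta^*+h$ maximize $l_n$ over
$\theta^*+\BB$. Then $\nabla l_n(\theta^*+h)^\top h\ge0$, so \eqref{eq:curvature} gives
\[
\kappa\|h\|_{\V_n}^2\le g^\top h\le\|g\|_{\M_n^{-1}}\|h\|_{\V_n}/\sqrt r,
\qquad\text{and hence}\qquad
\|h\|_{\V_n}^2\le\frac{2R^2\ell}{\kappa^2r}.
\]
The eigenvalue condition yields $\|h\|^2\le\ell/(8d+8\log(1/\delta_1))<1$, so
$\theta^*+h=\hat\theta_n$ by concavity. Since $\kappa,r\le1\le R$, it also yields
$n\ge\operatorname{tr}\M_n\ge16d$. Thus $\ell\le d\log(1+2n/d)+2\log(1/\delta_2)$, which gives
the stated radius. \qed

\end{document}
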